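# Using Pairwise Unions for Off-Policy Policy Evaluation When It Is Unknown Which Weights to Drop

Claude

*Autonomous unpublished manuscript*

## Abstract

A new policy often has to be judged from data gathered by an old one. Importance sampling does this without a Markov assumption, and its variance can be cut sharply by dropping the weights of decisions that do not affect the expected return. Covariance testing tries to find those decisions from the data. We determine what this search costs when both policies are known, returns are bounded, and one of $K\ge2$ candidate dropping schemes is valid.

For any known finite dynamics, the minimax error is that of the hardest *union of two candidates*, up to a factor $O(\sqrt{\log K})$. For unknown dynamics, we give an estimator that is minimax optimal up to constants under any given tail bound on the valid scheme's running weight. Variance turns out to be the critical moment. If the valid weight has second moment at most $R^2$, with $R\ge2$, then $O(R^2/\epsilon^2)$ trajectories give error $\epsilon$ when the scheme is known. When it is unknown and $\epsilon$ is small, $\log K\cdot\exp(\Theta(R^2/\epsilon^2))$ trajectories are necessary and sufficient, in the worst case over environments and horizons. In contrast, if the schemes are state-based, the dropped steps are stationary options, and $R$ is known, the search costs only a factor $O(\log K)$.

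## 1 Introduction

In health care, education and other high-stakes applications, the value of a proposed policy must be estimated before anyone is exposed to it. Off-policy policy evaluation (OPE) does so from trajectories of a different policy. Importance sampling [14] remains unbiased under partial observability, but it multiplies one weight per decision, so its variance can be exponential in the horizon. The main alternatives require Markov states [11] or observations that are informative about the hidden state [18].

Guo, Thomas and Brunskill [6] proposed dropping some of the weights. They showed that this is harmless after a *stationary option*, and generalized that case to a covariance test, which chooses the weights to drop by estimating bias and variance. Shen et al. [15] drop weights in states where the action does not affect the expected return, and find those states by hypothesis testing. Bossens and Thomas [1] search over sets of states with the covariance test or with a model. The guarantees for these searches are asymptotic, or conditional on the quality of the selected set or model. Lepski's method can tune an ordered family of estimators [16], such as windows of recent weights [8], but sets of states or time steps are not ordered. This leaves a basic question: if a low-variance unbiased scheme exists, how much data is needed to benefit from it?

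We answer this question for known policies and bounded returns. For any known finite dynamics, not knowing which candidate scheme is valid is as hard as keeping the union of two candidates, up to a root-logarithmic factor in their number (Theorem 2). We also show that every importance weight is the product of two history-dependent parts whose variances are at most linear in the horizon, provided the per-step variances are bounded (Theorem 1). A promise that one of these parts can be dropped therefore improves the minimax error by at most a constant factor.

For unknown dynamics we introduce Union Importance Sampling (UNIS) and prove matching upper and lower bounds for every tail bound (Theorems 3 and 4). With a bounded $p$-th moment of the valid weight and a fixed number of candidates, the worst-case error over all horizons is of order $n^{-(1/2-1/p)}$ for $p>2$, of order $1/\sqrt{\log n}$ for $p=2$, and constant for $1<p<2$. Finally, state-based stationary schemes with a known variance bound can be exploited at rate $1/\sqrt n$ without being identified in advance (Theorem 5). The step from stationary options to covariance testing thus has an exponential worst-case price.

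Several of our tools are standard. Moduli of continuity govern the estimation of linear functionals over convex classes [4], and unions of such classes reduce to pairs [2, 10]. Pairwise comparisons also underlie the methods of [5, 17]. Truncated weights are studied in [9, 13]. The new ingredients are Theorem 1 and Lemmas 1 and 2, which relate two schemes to their union, and the lower bound construction.

## 2 Background

An episode has $H$ steps, with finite sets of observations and actions. The history at step $t$ is $h_t=(s_1,a_1,\dots,s_t)$. The *dynamics* give the law of $s_1$ and of $s_{t+1}$ given $(h_t,a_t)$, and need not be Markov. After the trajectory $\tau=h_{H+1}$ we observe a return $G\in[0,1]$ with conditional mean $g(\tau)$. To drop different weights for different rewards, one can take $G$ to be each rescaled reward in turn.

The behavior policy $\pi_b$ and evaluation policy $\pi_e$ are known, and $\pi_b(a|h)>0$ whenever $\pi_e(a|h)>0$. We only consider histories and actions that are possible under $\pi_b$. From $n$ independent episodes of $\pi_b$ we estimate $V=\mathbb E_{\pi_e}G$. Unmarked expectations and the norms $\|\cdot\|_p$ refer to $\pi_b$.

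Let $\rho_t=\pi_e(a_t|h_t)/\pi_b(a_t|h_t)$ and $W=\prod_t\rho_t$. A *scheme* $\sigma$ is a set of histories at which the weight is kept. Define

$$W_t^\sigma=\prod_{u\le t:\ h_u\in\sigma}\rho_u,\qquad W^\sigma=W^\sigma_H,\qquad V(\sigma)=\mathbb E[W^\sigma G].$$

The process $W_t^\sigma$ is a nonnegative martingale with mean one. It is the likelihood ratio of the policy $\pi_\sigma$ that follows $\pi_e$ on $\sigma$ and $\pi_b$ elsewhere. The identity behind covariance testing [6] is

$$V-V(\sigma)=\operatorname{Cov}(W^{\sigma^c},W^\sigma G).$$

For a function $f$ of trajectories, let $V_f=\mathbb E_{\pi_e}f$. Let $Q_f(h,a)$ be the mean of $f$ when $a$ is taken at $h$ and $\pi_e$ is followed afterwards.

**Definition 1.** A scheme $\sigma$ is **valid for** $f$ if $Q_f(h,a)$ does not depend on $a$ at any $h\notin\sigma$. It is **valid** if it is valid for $g$.

This is the irrelevance condition of Shen et al. [15], applied to histories. Supersets of a valid scheme are valid. As they observe, validity gives $V(\sigma)=V$: by backward induction, $\pi_\sigma$ and $\pi_e$ have the same value at every history.

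A single zero covariance would be too weak an assumption. Let $\pi_b$ be uniform on $\{0,1\}$ and let $\pi_e$ always choose $1$. If $G=a_1$, then $V=1$ and keeping only $\rho_1$ is unbiased. Now change the return of the all-ones trajectory to $(2^{H-1}-1)/(2^H-1)$. Then $V<1/2$ and keeping nothing is unbiased. Both schemes have weights at most 2, yet the two problems differ only on an event of probability $2^{-H}$.

The estimator is given a set $\Sigma$ of $K$ candidate schemes. The *minimax error* of a family of problems is the infimum of the $\epsilon$ for which one estimator achieves $|\widehat V-V|\le\epsilon$ with probability at least $2/3$ on every problem in the family. We write $C,c$ for positive universal constants.

We estimate means by the median of means [12]. For $n\ge k$, form $k$ groups of $\lfloor n/k\rfloor$ episodes and let $\widehat{\mathbb E}X$ be a median of the group averages. By Chebyshev's and Hoeffding's inequalities, with probability at least $1-e^{-k/8}$,

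$$|\widehat{\mathbb E}X-\mathbb EX|\le\eta\|X\|_2,\qquad\text{where }\eta=\sqrt{8k/n}.\tag{1}$$

## 3 Dropping Weights and Long Horizons

One might hope that the union of two low-variance schemes has moderate variance. In fact, the full importance weight can always be divided between two such schemes. Let $\chi(h_t)=\operatorname{Var}(\rho_t\mid h_t)$ and $D=\mathbb E_{\pi_e}\sum_t\chi(h_t)$. If $\chi$ is bounded, then $D=O(H)$.

**Theorem 1.** For any two policies there is a history-dependent scheme $\sigma$ such that, for all dynamics,
$$\operatorname{Var}(W^\sigma)+\operatorname{Var}(W^{\sigma^c})\le D.$$

*Proof.* Give each weight to the product that is currently smaller: put $h_t\in\sigma$ exactly when $W^\sigma_{t-1}\le W^{\sigma^c}_{t-1}$. Step $t$ increases the sum of the two second moments by

$$\mathbb E\big[\min(W^\sigma_{t-1},W^{\sigma^c}_{t-1})^2\chi(h_t)\big]\le\mathbb E\big[W^\sigma_{t-1}W^{\sigma^c}_{t-1}\chi(h_t)\big]=\mathbb E_{\pi_e}\chi(h_t).$$

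Summing over $t$ gives the claim. ∎

The statement resembles the Riesz factorization of a function in the Hardy space $H^1$ into two $H^2$ factors. It matters here because no estimator can avoid the cost of the union, as we show next.

## 4 Combining Pairs of Schemes

In this section the dynamics are fixed and known. Let $\mathcal E_n(\Sigma)$ be the minimax error over all conditional laws of $G\in[0,1]$ for which some member of $\Sigma$ is valid. Define

$$\omega_n(\sigma)=\max\big\{V_f:\ \sigma\text{ is valid for }f,\ \ |f|\le1,\ \ \mathbb Ef^2\le1/n\big\}.$$

This measures how far the value can move while $\sigma$ stays valid and $n$ episodes barely notice the change.

**Theorem 2.** For any known finite dynamics, any policies, and any set $\Sigma$ of $K\ge1$ schemes,

$$\frac1{20}\max_{\sigma,\sigma'\in\Sigma}\omega_n(\sigma\cup\sigma')\ \le\ \mathcal E_n(\Sigma)\ \le\ C\sqrt{\ln(2K)}\ \max_{\sigma,\sigma'\in\Sigma}\omega_n(\sigma\cup\sigma').$$

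In particular, $\mathcal E_n(\{\sigma,\sigma'\})$ and $\mathcal E_n(\{\sigma\cup\sigma'\})$ agree up to universal constants. The order of the factor $\sqrt{\ln(2K)}$ cannot be improved in general. **Proof.** See appendix.

The lower bound rests on the following lemma.

**Lemma 1.** Suppose $\sigma\cup\sigma'$ is valid for $f$, with $|f|\le1$ and $V_f\ge0$. Then there are $[0,1]$-valued functions $g,g'$ such that $\sigma$ is valid for $g$, $\sigma'$ is valid for $g'$, and

$$|g-g'|\le|f|,\qquad V_g-V_{g'}\ge V_f/2.$$

**Proof.** See appendix.

The difficulty is boundedness. Dividing the martingale increments of $f$ between the two schemes gives validity, but the two sums can grow with the horizon. The lemma loses only a factor of two at every horizon.

**Corollary 1.** Take any known finite dynamics, any policies, and $\sigma$ from Theorem 1. Then $\mathcal E_n(\{\sigma\})$ and $\mathcal E_n(\{\sigma^c\})$ are at most $\sqrt{3(1+D)/n}$. However, $\mathcal E_n(\{\sigma,\sigma^c\})$ is within a universal constant of the minimax error over all returns in $[0,1]$, and

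$$\mathcal E_n(\{\sigma,\sigma^c\})\ge\tfrac1{20}\Pr\nolimits_{\pi_e}(W>n).$$

The first claim is Chebyshev's inequality. The others follow from Theorem 2, since $\sigma\cup\sigma^c$ is valid for every function, including $f=\mathbf 1\{W>n\}$.

For example, consider two $\epsilon$-greedy policies with the same greedy action and different exploration rates, as in the primitive-action experiments of [6]. Under $\pi_e$ the $\rho_t$ are independent and identically distributed, with $\kappa=\mathbb E_{\pi_e}\ln\rho_t>0$. If we are told which of the two schemes is valid, $O(H)$ episodes give any fixed accuracy. If not, a small constant error requires $e^{(\kappa-o(1))H}$ episodes for the worst return function. This is the exponent for importance sampling with nothing dropped [3].

**Corollary 2.** For known finite dynamics, if $\Sigma$ is closed under unions, then $\mathcal E_n(\Sigma)\le C\sqrt{\ln(2K)}\max_{\sigma\in\Sigma}\mathcal E_n(\{\sigma\})$.

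Corollary 2 follows by applying Theorem 2 to $\Sigma$ and to each of its members. It covers the windows of recent weights used by INCRIS [6], up to any chosen maximum length. The exponential gap only appears when the candidates keep different weights that cannot be merged cheaply.

## 5 Example: Two Schemes in a Chain

The gap already occurs in a fully observed chain of $2J$ steps. Let $\pi_b$ be uniform on $\{0,1\}$ and let $\pi_e$ always choose $1$. Action $1$ advances along the chain. Action $0$ ends the episode, with return $0$ at an odd step and return $1$ at an even step. Reaching the end pays an unknown $v\in\{0,1\}$, so $V=v$.

If $v=1$, the even steps are irrelevant, and the product of the odd weights has variance $J$. If $v=0$, the odd steps are irrelevant, and the product of the even weights has variance $J/2$. The two problems differ only on an event of probability $4^{-J}$, so any estimator needs at least $4^J/3$ episodes to reach error below $1/2$. This applies in particular to the searches of [1, 15].

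## 6 Covariance Testing with Unknown Dynamics

In the chain, the number of episodes needed is exponential in the variance of the valid scheme. We now show that, at a fixed accuracy and number of candidates, it is never worse than this. We assume no bound on the horizon or on the individual weights, and nothing about the other candidates.

For a cap $B\ge1$, let $T_\sigma$ be the first $t$ with $W_t^\sigma>B$, or $\infty$ if there is none. The *tail* of $\sigma$ is

$$\ell_\sigma(B)=\Pr\nolimits_{\pi_\sigma}(T_\sigma\le H).$$

Let $F_{\sigma,\sigma'}$ be the event $T_\sigma=T_{\sigma'}=\infty$. The tails of two schemes control their union as follows.

**Lemma 2.** For any two schemes and any $B\ge1$,

$$\mathbb E\big[(W^{\sigma\cup\sigma'})^2\mathbf 1_{F_{\sigma,\sigma'}}\big]\le B^2,\qquad \Pr\nolimits_{\pi_{\sigma\cup\sigma'}}(F_{\sigma,\sigma'}^c)\le2\sqrt{B\ell_\sigma(B)}+2\sqrt{B\ell_{\sigma'}(B)}.$$

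**Proof.** See appendix.

### 6.1 Union Importance Sampling (UNIS)

UNIS returns the max-min value of a game in which each player picks a scheme. The payoff is the estimate that keeps the union of their weights and discards episodes in which either running product exceeds $B$. Discarding can only lower the estimate, so the minimizing player pays a penalty for the loss its scheme could cause.

The penalty needs an estimate of the tail. Because the policies are known, we can account for actions that would cross the cap even if they are never observed:

$$A_\sigma=\sum_{t=1}^H\mathbf 1\{T_\sigma\ge t\}\,W^\sigma_{t-1}\sum_a\pi_e(a|h_t)\,\mathbf 1\Big\{W^\sigma_{t-1}\frac{\pi_e(a|h_t)}{\pi_b(a|h_t)}>B\Big\}.$$

> **Algorithm 1: UNIS**
>
> 1. **Input:** the episodes, candidates $\Sigma$, cap $B\ge1$, number of groups $k\le n$.
> 2. For each $\sigma\in\Sigma$, set $\widehat P(\sigma)=2\big(B\,\widehat{\mathbb E}A_\sigma\big)^{1/2}$.
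> 3. For each pair, set $\widehat v(\sigma,\sigma')=\widehat{\mathbb E}\big[W^{\sigma\cup\sigma'}G\,\mathbf 1_{F_{\sigma,\sigma'}}\big]$.
> 4. **Return** $\widehat V_B=\max_\sigma\min_{\sigma'}\big\{\widehat v(\sigma,\sigma')+\widehat P(\sigma')\big\}$.

The guarantee does not need exact validity. Let

$$\beta(\sigma)=\max_{\sigma'\in\Sigma}|V-V(\sigma\cup\sigma')|.$$

This is the largest covariance that remains when the weights of any one candidate are added to $\sigma$. It is zero if $\sigma$ is valid.

**Theorem 3.** Fix any dynamics and any $\sigma\in\Sigma$.

(a) With probability at least $1-2Ke^{-k/8}$,
$$|\widehat V_B-V|\le\beta(\sigma)+2\sqrt{B\ell_\sigma(B)}+4B\eta.$$

(b) Let $\overline V$ be the average of $\widehat V_B$ over $B=1,2,4,\dots,2^{m-1}$. With probability at least $1-2Kme^{-k/8}$,
$$|\overline V-V|\le\beta(\sigma)+\frac{4\|W^\sigma\|_2}{\sqrt m}+\frac{2^{m+2}\eta}{m}.$$

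**Proof.** See appendix.

The reason for averaging in (b) is that a variance bound gives only $B\ell_\sigma(B)\le\|W^\sigma\|_2^2$ at a single cap, which is useless. However, the *sum* of $B\ell_\sigma(B)$ over all dyadic caps is at most $4\|W^\sigma\|_2^2$, so most caps are good.

Since $k$ need only be of order $\ln(Km)$, UNIS can compete with all $2^H$ sets of time steps at the cost of a factor $O(H)$ in the sample size. The same holds for all subsets of $S$ observations, with a factor $O(S)$.

### 6.2 Minimax Optimality

Theorem 3(a) is sharp for every tail bound.

**Theorem 4.** Let $K\ge2$, $n\ge1$ and $\psi:[4,\infty)\to[0,1]$. Consider all finite problems, of any horizon, with at most $K$ candidates, one of which is valid and satisfies $\ell_\sigma(B)\le\psi(B)$ for all $B\ge4$. Up to universal constants, the minimax error is

$$\epsilon^*=\min\Big\{1,\ \inf_{B\ge4}\Big(\sqrt{B\psi(B)}+B\sqrt{\tfrac{\ln K}{n}}\Big)\Big\}.$$

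The lower bound holds with known dynamics and horizon $O(\ln(2n))$. **Proof.** See appendix.

The same estimator and construction give the rates under moment bounds.

**Corollary 3.** Let $K\ge2$, $R\ge2$, $1<p<\infty$ and $\bar n=n/\ln K\ge2$. Replace the tail condition in Theorem 4 by $\|W^\sigma\|_p\le R$. Up to constants depending only on $p$, the minimax error is as follows.

| Moment | Minimax error |
|---|---|
| $1<p<2$ | $1$ |
| $p=2$ | $\min\{1,\ R/\sqrt{\ln\bar n}\}$ |
| $p>2$ | $\min\{1,\ R\,\bar n^{-(1/2-1/p)}\}$ |

For $p=2$ the estimator does not need to know $R$. **Proof.** See appendix.

Thus, for $p=2$ and $\epsilon$ below a universal constant, the worst-case number of episodes is $\ln K\cdot\exp(\Theta(R^2/\epsilon^2))$. An estimator that knows the valid scheme needs only $O(R^2/\epsilon^2)$. No finite moment restores the $1/\sqrt n$ rate. For $K=2$, all of these lower bounds hold in fully observed chains, with schemes given by fixed sets of states or time steps.

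## 7 Going Further with Stationary Options

Validity says that a dropped action does not change the expected return. A stationary option [6] instead leaves the distribution of the next state unchanged. This difference turns out to remove the exponential cost.

Suppose the process has a Markov state $z_t$, which may be hidden. We assume that $t$ and $z_t$ determine both policies at step $t$ and determine which candidates keep that step. We call such schemes *state-based*. We also assume that $G$ is a function of $z_1,\dots,z_{H+1}$. Here a step may be a whole option with logged endpoints, in which case $\rho_t$ is the likelihood ratio of its execution.

**Definition 2.** A state-based scheme is **stationary** if, at every $(t,z)$ that it drops, the law of $z_{t+1}$ given $z_t=z$ is the same under $\pi_b$ and $\pi_e$.

If either $\sigma$ or $\sigma'$ is stationary, then

$$V=V(\sigma)+V(\sigma')-V(\sigma\cap\sigma').\tag{2}$$

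So two candidates can be compared through their intersection, and the union is never needed.

**Theorem 5.** In this setting, suppose some $\sigma\in\Sigma$ is stationary and $\|W^\sigma\|_2\le R$, where $R$ is known. For $n\ge k$ there is an estimator, using neither the dynamics nor the hidden states, whose error is at most $23R\eta$ with probability at least $1-3Ke^{-k/8}$. Hence $O(R^2\ln(2K)/\epsilon^2)$ episodes suffice for error $\epsilon\le1$. **Proof.** See appendix.

## 8 Conclusion

We have characterized the statistical cost of not knowing which importance weights to drop. With known dynamics it is set by the hardest union of two candidates. Under a variance bound alone, the worst-case sample size is exponential in the bound that would suffice if the scheme were known. Nested windows and stationary options both avoid this gap.

Two questions remain. UNIS enumerates all pairs of candidates, so it is not computationally efficient for exponentially large families. Also, our characterization for each individual environment assumes known dynamics, while our results for unknown dynamics are optimal in the worst case.

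## References

[1] D. M. Bossens and P. S. Thomas. Low variance off-policy evaluation with state-based importance sampling. *IEEE Conference on Artificial Intelligence*, 2024.

[2] T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Annals of Statistics*, 2004.

[3] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

[4] D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II and III. *Annals of Statistics*, 1991.

[5] A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 2011.

[6] Z. D. Guo, P. S. Thomas and E. Brunskill. Using options and covariance testing for long horizon off-policy policy evaluation. *NIPS*, 2017.

[7] E. Hänggi and J. Wullschleger. Tight bounds for classical and quantum coin flipping. *TCC*, 2011.

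[8] Y. Hu and S. Wager. Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*, 2023.

[9] E. L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 2008.

[10] A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference*, 2020.

[11] Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*, 2018.

[12] G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 2019.

[13] C. Ma, B. Zhu, J. Jiao and M. J. Wainwright. Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781, 2021.

[14] D. Precup, R. S. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

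[15] S. P. Shen, Y. J. Ma, O. Gottesman and F. Doshi-Velez. State relevance for off-policy evaluation. *ICML*, 2021.

[16] Y. Su, P. Srinath and A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. *ICML*, 2020.

[17] T. Xie and N. Jiang. Batch value-function approximation with only realizability. *ICML*, 2021.

[18] Y. Zhang and N. Jiang. On the curses of future and history in future-dependent value functions for off-policy evaluation. arXiv:2402.14703, 2024.

## A Proof of Lemma 1

Consider the tree whose nodes are a root, the histories $h_t$, and the pairs $(h_t,a_t)$. Its leaves are the trajectories. Each internal node has a distribution $(p_j)$ over its children, given by $\pi_e$ at a history and by the dynamics otherwise. Some $p_j$ may be zero.

Set $Z=1-f$ at the leaves and extend $Z$ to the other nodes by averaging. Then $Z\ge0$ everywhere. Call a pair $(x,y)$ *admissible* at a node if

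$$x,y\ge0,\qquad x+y\le1,\qquad\text{and either }x+y=1\text{ or }4xy\ge Z.$$

Product invariants of this kind also appear in the analysis of coin-flipping protocols [7].

We assign an admissible pair to every node, from the root down, so that each pair is the average of its children's pairs. At the root $Z=1-V_f\in[0,1]$, and we take $x=y=\sqrt Z/2$. Given an admissible pair at a node, we use the first case below that applies.

1. *Either $x+y=1$, or the node is a history outside $\sigma\cup\sigma'$.* Copy $(x,y)$ to all children. In the second situation they all have the same $Z$ as their parent, because $\sigma\cup\sigma'$ is valid for $f$. So the copies are admissible.

2. *The node is not a history in $\sigma'\setminus\sigma$.* Keep $y$ fixed. The values $x_j$ for which $(x_j,y)$ is admissible at child $j$ form an interval $[l_j,1-y]$. If $y>0$, then $l_j\le Z_j/(4y)$, so $\sum_jp_jl_j\le Z/(4y)\le x$. If $y=0$, then $Z=0$, so $Z_j=l_j=0$ whenever $p_j>0$. In both cases $\sum_jp_jl_j\le x\le1-y$. We can therefore choose $x_j\in[l_j,1-y]$ with $\sum_jp_jx_j=x$.

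3. *The node is a history in $\sigma'\setminus\sigma$.* Proceed as in case 2 with the roles of $x$ and $y$ exchanged.

At the leaves put $g=1-x$ and $g'=y$. Both lie in $[0,1]$. By the averaging property, $Q_g(h,a)$ and $Q_{g'}(h,a)$ are the values of $1-x$ and $y$ at node $(h,a)$. Since $x$ is copied at histories outside $\sigma$, and $y$ is copied at histories outside $\sigma'$, the validity claims hold.

At a leaf, $g-g'=1-x-y\ge0$. If this is nonzero, then $Z\le4xy\le(x+y)^2\le1$, so

$$g-g'\le1-\sqrt Z\le1-Z=f.$$

At the root, $V_g-V_{g'}=1-\sqrt{1-V_f}\ge V_f/2$. ∎

## B Proof of Theorem 2

We use Le Cam's argument in the following form. Suppose two problems, or two mixtures of problems with a common value within each mixture, have values differing by $\Delta$. If their data laws are at total variation distance less than $1/3$, then the minimax error is at least $\Delta/2$.

**Lower bound.** Fix $\sigma,\sigma'\in\Sigma$, let $f$ attain $\omega=\omega_n(\sigma\cup\sigma')$, and take $g,g'$ from Lemma 1. Consider Bernoulli returns with means $(2+g)/5$ and $(2+g')/5$. Scheme $\sigma$ is valid in the first problem and $\sigma'$ in the second. Their values differ by at least $\omega/10$.

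All means lie in $[0.4,0.6]$, so the Kullback–Leibler divergence between the data laws is at most

$$n\,\frac{\mathbb E(g-g')^2}{25\cdot0.24}\le\frac16.$$

By Pinsker's inequality their total variation distance is at most $\sqrt{1/12}<1/3$. Hence $\mathcal E_n(\Sigma)\ge\omega/20$.

**Upper bound.** Fix a union $\nu=\sigma\cup\sigma'$. The functions for which $\nu$ is valid form a linear space. Embed it by $f\mapsto(f,\sqrt nf)$ into $\ell^\infty\times L^2$, equipped with the maximum of the two norms. On the image, the functional $V_f$ has norm $\omega_n(\nu)$. By the Hahn–Banach theorem there are functions $u_\nu,w_\nu$ such that, whenever $\nu$ is valid for $f$,

$$V_f=\sum_\tau u_\nu(\tau)f(\tau)+\mathbb E[w_\nu f],\qquad\sum_\tau|u_\nu(\tau)|+\frac{\|w_\nu\|_2}{\sqrt n}\le\omega_n(\nu).$$

Let $k=\lceil8\ln(3K)\rceil$. Constant functions show that $\omega_n\ge n^{-1/2}$, so the claimed bound is trivial if $n<k$. Otherwise put $\widehat v(\nu)=\widehat{\mathbb E}[w_\nu G]$.

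Let $\sigma^*\in\Sigma$ be valid. Then the unions $\nu=\sigma^*\cup\sigma'$ are valid. By (1), with probability at least $2/3$ they all satisfy $|\widehat v(\nu)-V|\le\sqrt{8k}\,\omega_n(\nu)$. The estimator $\max_\sigma\min_{\sigma'}\widehat v(\sigma\cup\sigma')$ lies between $\min_{\sigma'}\widehat v(\sigma^*\cup\sigma')$ and $\max_\sigma\widehat v(\sigma\cup\sigma^*)$, which proves the upper bound.

Applying both bounds to $\{\sigma,\sigma'\}$ and to $\{\sigma\cup\sigma'\}$ gives the stated equivalence. The necessity of the factor $\sqrt{\ln(2K)}$ is shown at the end of Appendix E. ∎

## C Proof of Lemma 2

Let $U_t$, $I_t$ and $Y_t$ be the running weights of the union, intersection and symmetric difference of $\sigma$ and $\sigma'$. Counting the power of each $\rho_u$ gives

$$U_t=I_tY_t,\qquad U_t^2=W^\sigma_tW^{\sigma'}_tY_t.$$

On $F_{\sigma,\sigma'}$ we therefore have $U_H^2\le B^2Y_H$. Since $\mathbb EY_H=1$, the first claim follows.

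For the second, write $\Pr_\cup$ for probability under $\pi_{\sigma\cup\sigma'}$ and fix $\lambda>0$. Let $S$ be the first $t\ge0$ with $I_t<\lambda$. By optional stopping,

$$\Pr\nolimits_\cup(S\le H)=\mathbb E[I_SY_S\mathbf 1\{S\le H\}]\le\lambda.$$

Let $T=T_\sigma$ and $E=\{T\le H,\ T\le T_{\sigma'}\}$. On $E$ the product $W^\sigma$ changes at step $T$, so $h_T\in\sigma$ and $U_T=W_T^\sigma W_{T-1}^{\sigma'\setminus\sigma}$. Also $W_{T-1}^{\sigma'\setminus\sigma}I_{T-1}=W^{\sigma'}_{T-1}\le B$. Thus $U_T\le(B/\lambda)W_T^\sigma$ on $E\cap\{I_{T-1}\ge\lambda\}$, and

$$\Pr\nolimits_\cup(E)\le\lambda+\frac B\lambda\,\mathbb E[W_T^\sigma\mathbf 1\{T\le H\}]=\lambda+\frac{B\ell_\sigma(B)}\lambda.$$

The infimum over $\lambda$ is $2\sqrt{B\ell_\sigma(B)}$. The event $F^c_{\sigma,\sigma'}$ is covered by $E$ and the same event with the schemes exchanged. ∎

## D Proof of Theorem 3

**The penalties.** Fix a scheme $\nu$ and write $T=T_\nu$ and $\ell=\ell_\nu(B)$. The $t$-th term of $A_\nu$ is $\alpha_t=\mathbb E[W^\nu_t\mathbf 1\{T=t\}\mid h_t]$, so $\mathbb EA_\nu=\ell$. By optional stopping,

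$$\mathbb E\Big[\sum_{u\ge t}\alpha_u\ \Big|\ h_t\Big]\le W^\nu_{t-1}\mathbf 1\{T\ge t\}\le B.$$

Since $A_\nu^2\le2\sum_t\alpha_t\sum_{u\ge t}\alpha_u$, we get $\mathbb EA_\nu^2\le2B\ell$.

Let $P(\nu)=2\sqrt{B\ell}$. If $\ell>0$ and (1) holds for $A_\nu$, then

$$|\widehat P(\nu)-P(\nu)|\le2\sqrt B\,\frac{|\widehat{\mathbb E}A_\nu-\ell|}{\sqrt\ell}\le2\sqrt2\,B\eta\le3B\eta.$$

If $\ell=0$, both penalties are zero.

**Part (a).** Write $\sigma^*$ for the scheme in the statement. Let $v(\sigma,\sigma')$ be the mean of the variable in step 3 of UNIS. By Lemma 2, that variable has $L^2$ norm at most $B$, and

$$V(\sigma\cup\sigma')-P(\sigma)-P(\sigma')\le v(\sigma,\sigma')\le V(\sigma\cup\sigma').$$

With probability at least $1-2Ke^{-k/8}$, (1) holds for all $K$ penalties and all $K$ pairs containing $\sigma^*$. On that event,

$$\widehat V_B\ge\min_{\sigma'}\{v(\sigma^*,\sigma')+P(\sigma')\}-4B\eta\ge V-\beta(\sigma^*)-P(\sigma^*)-4B\eta,$$

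$$\widehat V_B\le\max_\sigma v(\sigma,\sigma^*)+P(\sigma^*)+4B\eta\le V+\beta(\sigma^*)+P(\sigma^*)+4B\eta.$$

**Part (b).** Let $W^{\max}=\max_tW_t^\sigma$. By the Cauchy–Schwarz inequality and Doob's $L^2$ inequality,

$$\sum_{j\ge0}2^j\ell_\sigma(2^j)=\mathbb E\Big[W^\sigma\sum_{j\ge0}2^j\mathbf 1\{W^{\max}>2^j\}\Big]\le2\,\mathbb E[W^\sigma W^{\max}]\le4\|W^\sigma\|_2^2.$$

Now average part (a) over the $m$ caps and use concavity of the square root. ∎

## E Proof of Theorem 4

**Upper bound.** Apply Theorem 3(a) with $k=\lceil8\ln(6K)\rceil$ and a cap within a factor of two of attaining the infimum. If $n<k$, then $\epsilon^*\ge c$ and a constant estimate suffices.

**Construction.** Fix $\delta\in(0,1]$. Let $J\ge0$ be the smallest integer with $4^J\ge50n/\ln K$. Put $M=\lfloor K/2\rfloor$ and $d=\lceil8\ln(100n)\rceil$. We define one problem for each $(v,\theta)\in\{0,1\}\times\{1,\dots,M\}$. The problems share their dynamics, policies and candidates. Actions are $0$ and $1$, and there are three stages.

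1. *Entry.* There is one step, with $\pi_b(1)=1/2$ and $\pi_e(1)=\delta/2$. Action $0$ ends the episode with return $0$.

2. *Chain.* There are $2J$ steps with alternating labels $1,0,1,0,\dots$, and with $\pi_b(1)=1/2$ and $\pi_e(1)=1$. Action $0$ at a step labelled $b$ ends the episode with return $1-b$.

3. *Final stage.* A uniformly random vector $x\in\{1,\dots,d\}^M$ is observed. Then actions $a_1,\dots,a_d$ are taken, with $\pi_b(1)=1/4$ and $\pi_e(1)=1$. Let $\bar a$ be their average. If $a_{x_\theta}=1$, the return is $v$. Otherwise it is $v$ with probability $(1/2-\bar a)_+/(1-\bar a)$, and $1-v$ with the remaining probability.

Episodes that end early are padded with steps at which the policies agree and actions have no effect. The horizon is $1+2J+d=O(\ln(2n))$, and $V=\delta v/2$.

Candidate $\sigma_{v,\theta}$ keeps the entry step, the chain steps labelled $v$, and step $x_\theta$ of the final stage. If $a_{x_\theta}=0$, it also keeps all later steps. Consider problem $(v,\theta)$ and any dropped step before the episode ends. Either action, followed by $\pi_e$, gives return $v$. Hence $\sigma_{v,\theta}$ is valid in that problem.

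**Indistinguishability.** The final stage is reached under $\pi_b$ with probability $\gamma=4^{-J}/2$, so $n\gamma\le(\ln K)/100$. Let $\mathbb P_0$ be the law of an episode in which the final-stage return is replaced by an independent fair coin.

In the final stage of problem $(v,\theta)$, set $u_\theta=2\Pr(G=v\mid x,a)-1\in[-1,1]$. The likelihood ratio $\Lambda_\theta$ with respect to $\mathbb P_0$ is $1+u_\theta$ if $G=v$ and $1-u_\theta$ otherwise. It equals $1$ if the final stage is not reached. Thus, for fixed $v$,

$$\mathbb E_0[\Lambda_\theta\Lambda_{\theta'}]=1+\gamma\,\mathbb E[u_\theta u_{\theta'}],$$

where the last expectation is over $x$ and the final-stage actions, which are independent. Averaging over $x_\theta$ gives

$$\mathbb E[u_\theta\mid a]=2\big(\bar a+(1/2-\bar a)_+\big)-1=(2\bar a-1)_+.$$

For $\theta\ne\theta'$ the coordinates $x_\theta$ and $x_{\theta'}$ are independent. By Hoeffding's inequality,

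$$0\le\mathbb E[u_\theta u_{\theta'}]\le\Pr(\bar a>1/2)\le e^{-d/8}\le\frac1{100n}.$$

Let $\overline{\mathbb P}_v$ be the law of the data when $\theta$ is drawn uniformly. Then

$$\chi^2(\overline{\mathbb P}_v\,\|\,\mathbb P_0^{\otimes n})=\frac1{M^2}\sum_{\theta,\theta'}\big(1+\gamma\,\mathbb E[u_\theta u_{\theta'}]\big)^n-1\le\frac{K^{1/100}-1}{M}+e^{1/100}-1<0.04,$$

using $K^{1/100}-1\le(K-1)/100\le M/50$. Each $\overline{\mathbb P}_v$ is therefore within total variation distance $0.1$ of $\mathbb P_0^{\otimes n}$. By Le Cam's argument, **these problems have minimax error at least $\delta/4$.**

**Tails.** Let $\sigma=\sigma_{v,\theta}$ and run $\pi_\sigma$. If the entry action is $0$, the running weight stays at most $2$. Otherwise, let $L\le J$ be the number of kept chain steps taken. The running weight is then at most $4\delta2^L$. Taking $i$ kept steps requires surviving at least $i-1$ dropped ones, so

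$$\Pr\nolimits_{\pi_\sigma}(\text{entry action }1,\ L\ge i)\le\delta2^{-i}\qquad(i\ge0).\tag{3}$$

For $B\ge4$, apply (3) with the least $i$ such that $4\delta2^i>B$. This gives

$$\ell_\sigma(B)\le\frac{4\delta^2}B\,\mathbf 1\{B<4\delta2^J\}.$$

Take $\delta=\epsilon^*/120$. If $4\le B<4\delta2^J$, then $J\ge1$, and minimality of $J$ gives $2^J<2\sqrt{50n/\ln K}$. Hence $B\sqrt{\ln K/n}\le8\sqrt{50}\,\delta\le\epsilon^*/2$. The definition of $\epsilon^*$ then forces $B\psi(B)\ge(\epsilon^*)^2/4\ge4\delta^2$. So $\ell_\sigma\le\psi$ on $[4,\infty)$, and the minimax error is at least $\epsilon^*/480$. ∎

**Fixed states and time steps.** For $K=2$, replace the final stage by an immediate return of $v$. The two data laws are then within total variation distance $n\gamma<1/3$, and the weight bounds still hold. The result is a fully observed chain in which each candidate is a fixed set of states, or equivalently of time steps.

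**The factor in Theorem 2.** Take $\delta=1$ and $n\ge\ln K$. Every candidate's running weight is at most $B=4\cdot2^J\le57\sqrt{n/\ln K}$. By Lemma 2, every pairwise union $\nu$ has $\|W^\nu\|_2\le B$. If $\nu$ is valid for $f$, then $V_f=\mathbb E[W^\nu f]$, so $\omega_n(\nu)\le B/\sqrt n\le57/\sqrt{\ln K}$. Yet $\mathcal E_n(\Sigma)\ge1/4$.

## F Proof of Corollary 3

**Upper bounds.** The case $p<2$ is trivial. For $p>2$, Jensen's inequality at the stopping time $T=T_\sigma$ gives

$$\ell_\sigma(B)=\mathbb E[W_T^\sigma\mathbf 1\{T\le H\}]\le B^{1-p}\,\mathbb E(W^\sigma)^p\le R^pB^{1-p}.$$

Use Theorem 3(a) with $B=R\bar n^{1/p}$ and $k=\lceil8\ln(6K)\rceil$.

For $p=2$, use Theorem 3(b) with $m=\lceil\frac14\log_2\bar n\rceil$ and $k=\lceil8\ln(6Km)\rceil$. Then $\eta\le C\sqrt{\ln(2m)/\bar n}$ and $2^m\le2\bar n^{1/4}$, so $2^m\eta$ is bounded. The error is at most $CR/\sqrt m$.

In both cases $n<k$ can only occur when $\bar n$ is bounded by a constant, and then the claim is trivial.

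**Lower bounds.** Use the construction of Appendix E, and let $S_p=\sum_{i=0}^J2^{(p-2)i}$. By (3),

$$\mathbb E(W^\sigma)^p=\mathbb E_{\pi_\sigma}(W^\sigma)^{p-1}\le2^{p-1}+\sum_{i=0}^J\delta2^{-i}(4\delta2^i)^{p-1}=2^{p-1}+\tfrac14(4\delta)^pS_p.$$

Since $R\ge2$, this is at most $R^p$ for $\delta=\min\{1,R/(4S_p^{1/p})\}$. The minimax error is at least $\delta/4$. Finally, $2^J$ is of order $\sqrt{\bar n}$. So $S_p$ is bounded for $p<2$, of order $\ln\bar n$ for $p=2$, and of order $\bar n^{(p-2)/2}$ for $p>2$. ∎

## G Proof of Theorem 5

Let $\sigma^*$ be the stationary candidate. Condition on the state path $z_1,\dots,z_{H+1}$. This fixes $G$ and the steps that each scheme keeps. By the Markov property, the $\rho_t$ are conditionally independent, with conditional means

$$\Pr\nolimits_{\pi_e}(z_{t+1}\mid z_t)\,/\,\Pr\nolimits_{\pi_b}(z_{t+1}\mid z_t).$$

This ratio is $1$ at the steps that $\sigma^*$ drops. Let $\mathcal G$ be generated by the state path and the weights that $\sigma^*$ keeps. Then for every state-based scheme $\sigma$,

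$$\mathbb E[W^\sigma\mid\mathcal G]=W^{\sigma\cap\sigma^*}.\tag{4}$$

Hence $V(\sigma)=V(\sigma\cap\sigma^*)$. Taking the scheme that keeps everything gives $V=V(\sigma^*)$. Together these prove (2).

**Screening.** Put $B=R/\eta$ and $\overline W^\nu=\min(W^\nu,B)$. Let $\phi(w)=w^2$ for $w\le B$ and $\phi(w)=2Bw-B^2$ for $w>B$. This function is convex and at most $w^2$. Since $\mathbb EW^\nu=1$,

$$\Phi(\nu):=\mathbb E\phi(W^\nu)=\mathbb E(\overline W^\nu)^2+2B\,\mathbb E[W^\nu-\overline W^\nu]=2B-\mathbb E\big[\overline W^\nu(2B-\overline W^\nu)\big].$$

Define $\widehat\Phi(\nu)$ by using $\widehat{\mathbb E}$ in the last expression. The variable there has $L^2$ norm at most $2B\sqrt{\Phi(\nu)}$, so (1) gives $|\widehat\Phi-\Phi|\le2R\sqrt\Phi$.

Retain the candidates with $\widehat\Phi\le3R^2$. When (1) holds for all $K$ screening estimates, $\sigma^*$ is retained because $\Phi(\sigma^*)\le R^2$. Every retained $\sigma$ then satisfies $\Phi-2R\sqrt\Phi\le3R^2$, so $\Phi(\sigma)\le9R^2$. By (4) and Jensen's inequality, $\Phi(\sigma\cap\sigma^*)\le9R^2$ as well.

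**Estimation.** Let $\widetilde V(\nu)=\widehat{\mathbb E}[\overline W^\nu G]$. If $\Phi(\nu)\le9R^2$ and (1) holds for this estimate, then

$$|\widetilde V(\nu)-V(\nu)|\le\frac{\Phi(\nu)}{2B}+\eta\sqrt{\Phi(\nu)}\le7.5R\eta.$$

Return

$$\max_\sigma\min_{\sigma'}\big\{\widetilde V(\sigma)+\widetilde V(\sigma')-\widetilde V(\sigma\cap\sigma')\big\},$$

where both schemes range over the retained candidates, or return $0$ if there are none.

With probability at least $1-3Ke^{-k/8}$, (1) holds for $\widehat\Phi(\sigma)$, $\widetilde V(\sigma)$ and $\widetilde V(\sigma\cap\sigma^*)$ for all $\sigma\in\Sigma$. By (2), every entry with $\sigma=\sigma^*$ or $\sigma'=\sigma^*$ is then within $22.5R\eta$ of $V$. The returned value lies between the smallest and largest of those entries. ∎
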